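# The Exact Approximation Ratio of HAG Search for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchically Aggregated computation Graphs (HAGs) speed up graph neural networks by sharing partial aggregations among nodes. Jia et al. stated that their greedy HAG search saves at least a $1-1/e$ fraction of the aggregations saved by an optimal HAG. Porter and Wootters refuted this and proved a guarantee only for single-layer HAGs under a modified objective. We show that the approximation ratio of HAG search is exactly $7/36$, under the original cost function and against binary HAGs of any depth. For single-layer HAGs of in-degree $d$, we show that the greedy ratio is exactly $1/(2d)$, which answers a conjecture of Porter and Wootters. We also prove that, unless P = NP, no polynomial-time algorithm achieves a constant ratio above $2-2/e-e^{-1/e}\approx0.572$. In particular, none achieves $1-1/e$.

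## 1 Introduction

Each layer of a graph neural network (GNN) aggregates, for every node, the activations of that node's neighbors. When neighborhoods overlap, the same partial results are computed many times. Jia et al. [1] introduced HAGs to compute such results once and reuse them. Their search algorithm repeatedly creates an *aggregation node* for the most frequently shared pair of inputs, up to a given *capacity*.

However, a greedy step can destroy more sharing than it creates. Suppose two nodes both aggregate $A$ and $B$. Merging this pair saves one aggregation and removes four edges, each of which may have been needed for a different shared pair. Such conflicts make the $(1-1/e)$ guarantee of [1, Theorem 3] false: Porter and Wootters [2] gave an instance with ratio $1/2$. To our knowledge, no constant guarantee has been proved for the number of aggregations that the algorithm actually saves.

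In this paper, we determine the correct constant. There are two obstacles. First, an optimal HAG may be deep, so that one removed edge affects many of its nodes. Second, every node must itself be computed, so a node used twice loses its entire benefit when it loses one use. We handle both by examining the greedy run at every redundancy threshold. At the lowest threshold we use a potential function built from vertex covers and spanning forests.

Our contributions are as follows.

- We prove that HAG search saves at least $7/36$ of the optimum, for every graph, capacity and tie-breaking rule (Theorem 1). We give a run that saves exactly this fraction (Theorem 2).
- We prove that the single-layer greedy algorithm with in-degree $d$ has ratio exactly $1/(2d)$ (Theorem 3).
- We prove that every constant ratio above $2-2/e-e^{-1/e}$ is NP-hard to achieve (Theorem 4). Changing the algorithm therefore cannot recover the constant stated in [1], unless P = NP.

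## 2 Related Work

**Hierarchical aggregation.** The closest work is that of Porter and Wootters [2], whose formalization we use. For single-layer HAGs with $k$ nodes of in-degree $d$, they prove a ratio of $(1-1/e)/d$ for the savings *plus* $k(d-1)$. That objective ignores the cost of the aggregation nodes. They conjecture a similar guarantee for the savings themselves. Theorem 3 gives such a guarantee with the best constant, and Theorem 1 removes the single-layer restriction for the algorithm of [1].

**Byte-pair encoding** applies the same greedy rule to adjacent symbols of a string. Kozma and Voderholzer [3] placed its ratio between $1/3$ and $(1-e^{-2})/2$, and Baliga, Xie and Byju [4] proved that the upper bound is exact. Those analyses compare each optimal merge with a single pair of symbols, an idea that also underlies our Lemma 1. Our Lemma 4 is the standard greedy recurrence [5], in the form used in [4]. The string objective does not charge for creating a symbol, whereas this charge determines the worst case here.

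**Shared computation in circuits.** Without a capacity, finding an optimal HAG is the ensemble computation problem, and HAG search is Paar's heuristic [6]. Arpe and Manthey [7] and Boyar and Find [8] study approximation of the total size of related circuits. We study the savings, as in [1].

**Hardness of approximation.** Our reduction adapts the multi-prover partition systems behind Feige's $1-1/e$ threshold for maximum coverage [9]. To go below that threshold, we create conflicts at both inputs of an aggregation node. We then bound a matching by counting vertices of degree one, in the spirit of Karp and Sipser [10].

## 3 Hierarchically Aggregated Computation Graphs (HAGs)

We consider set aggregations, which are associative and commutative. A *GNN-graph* $\mathcal G$ is a bipartite graph with edge set $\mathcal E$. Its *sources* are the activations of the previous layer, and its *targets* are the neighborhood aggregations. An edge $(a,r)$ means that target $r$ aggregates source $a$. Up to isolated vertices, every bipartite graph arises in this way from a directed input graph.

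### 3.1 HAG Definition

A HAG for $\mathcal G$ is an acyclic graph on the sources, the targets, and a set of aggregation nodes. Sources have no in-edges, targets have no out-edges, and aggregation nodes have at least two inputs. There is exactly one path from a source $a$ to a target $r$ if $(a,r)\in\mathcal E$, and there is none otherwise. This is the model of [2]. Uniqueness of paths is necessary for aggregations such as summation.

Let $\mathrm{cover}(x)$ be the set of sources that reach a node $x$, where a source covers itself. Let $R(x)$ be the set of targets that $x$ reaches, and put $u_x=|R(x)|$. We discard aggregation nodes with $u_x=0$. Uniqueness of paths has two consequences:

- The inputs of an aggregation node have disjoint covers.
- The aggregation nodes $w$ that take $x$ as an input have pairwise disjoint sets $R(w)\subseteq R(x)$.

### 3.2 Capacity

A HAG is *binary* if every aggregation node has two inputs. The capacity $k\ge1$ bounds the number of aggregation nodes. As in the 2-HAG problem of [2], we compare the algorithm with binary HAGs of the same capacity. Equivalently, a node with $d$ inputs uses $d-1$ units of capacity.

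Some such convention is necessary. On the complete bipartite graph $K_{n,n}$, one node with $n$ inputs saves $(n-1)^2$ aggregations, while one binary node saves $n-1$. For $k\ge|\mathcal E|$ the convention is no restriction, since every HAG can be made binary at equal cost with at most $|\mathcal E|$ aggregation nodes.

## 4 HAG Search Algorithm

### 4.1 Cost Function

For a GNN model $\mathcal M$, the cost function of [1] charges $\alpha_{\mathcal M}(d-1)$ to a node with $d$ inputs, plus an update cost that does not depend on the HAG. The *savings* of a HAG $\widehat{\mathcal G}$ are

$$\mathrm{save}(\widehat{\mathcal G})=\big(\mathrm{cost}(\mathcal M,\mathcal G)-\mathrm{cost}(\mathcal M,\widehat{\mathcal G})\big)/\alpha_{\mathcal M}.$$

The nodes that reach a target form a tree. Each binary aggregation node in this tree lowers the in-degree of the target by one, and is computed only once for all targets. Hence a binary HAG satisfies

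$$\mathrm{save}(\widehat{\mathcal G})=\sum_w(u_w-1),\tag{1}$$

where $w$ ranges over the aggregation nodes. We write $\mathrm{OPT}$ for the largest savings of a binary HAG with at most $k$ aggregation nodes.

### 4.2 Search Algorithm

The *redundancy* of two nodes is the number of targets that currently take both as direct inputs. HAG search [1, Algorithm 3] starts from $\mathcal G$ and repeats the following at most $k$ times.

1. Choose a pair $x,y$ of maximum redundancy, breaking ties arbitrarily. Stop if the redundancy is at most one.
2. Create an aggregation node $w$ with inputs $x$ and $y$.
3. In every target with direct inputs $x$ and $y$, replace these two inputs by $w$.

Our main theorem replaces Theorem 3 of [1]. All proofs are in the Appendix.

**Theorem 1.** *For every GNN-graph, capacity and tie-breaking rule, HAG search returns a HAG $\widehat{\mathcal G}$ with $\mathrm{save}(\widehat{\mathcal G})\ge\frac7{36}\mathrm{OPT}$. Equivalently, if $\widehat{\mathcal G}_o$ is an optimal binary HAG of the same capacity, then*

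$$\mathrm{cost}(\mathcal M,\widehat{\mathcal G})\le\frac{29}{36}\,\mathrm{cost}(\mathcal M,\mathcal G)+\frac7{36}\,\mathrm{cost}(\mathcal M,\widehat{\mathcal G}_o).$$

The constant is attained, and careful tie-breaking can help only a little.

**Theorem 2.** *There is an instance with $\mathrm{OPT}=792$ on which a run of HAG search saves $154=\frac7{36}\mathrm{OPT}$. There is also an instance with $\mathrm{OPT}>0$ on which every run saves at most $\frac{17}{72}\mathrm{OPT}$.*

In a *single-layer $d$-HAG*, every aggregation node has exactly $d$ inputs, all of them sources. The single-layer FullGreedy algorithm of [2] is the search above with sets of $d$ sources in place of pairs of nodes. We again stop once the redundancy is at most one, since further nodes cannot add savings.

**Theorem 3.** *For every $d\ge2$, single-layer FullGreedy achieves at least $1/(2d)$ of the savings of an optimal single-layer $d$-HAG of the same capacity. Some run attains this ratio.*

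### 4.3 Hardness of Approximation

Our last theorem applies to every polynomial-time algorithm.

**Theorem 4.** *Let $\rho=2-2/e-e^{-1/e}=0.5720\ldots$. For every constant $\rho'>\rho$, it is NP-hard to find a binary HAG of capacity $k$ with savings at least $\rho'\cdot\mathrm{OPT}$. The same holds for the single-layer problem with $d=2$.*

## 5 Conclusion

We have shown that HAG search has approximation ratio exactly $7/36$, and that no polynomial-time algorithm achieves $1-1/e$ unless P = NP. The best polynomial-time ratio, which then lies between $7/36$ and $0.573$, remains open. We have also not treated HAGs with overlapping covers, which are valid for idempotent aggregations such as the maximum.

## A Proof of Theorem 1

Fix an optimal binary HAG. The notation $R$, $u$ and $\mathrm{cover}$ refers to this HAG, and sums over $w$ range over its aggregation nodes. Write $x^+=\max(x,0)$.

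Call $T\subseteq\mathcal E$ *$j$-blocking* if any two sources have at most $j$ common targets in $\mathcal E\setminus T$. We first show that blocking sets are large, and then apply this to the edges removed by the search.

### A.1 Blocking Sets

**Lemma 1.** *If $T$ is $j$-blocking, then $|T|\ge\sum_w\lceil(u_w-j)^+/2\rceil$.*

*Proof.* In topological order, we give each node a representative in its cover. A source represents itself. Suppose the inputs of $w$ have representatives $a$ and $b$, which are distinct. For all but at most $j$ targets $r\in R(w)$, one of $(a,r)$ and $(b,r)$ lies in $T$. So one of the two sources, say $a$, has at least $\lceil(u_w-j)^+/2\rceil$ edges of $T$ into $R(w)$. Charge these edges to $w$, and let $b$ represent $w$.

An edge $(a,r)$ can be charged only to nodes on the unique path from $a$ to $r$. Once it is charged to a node, $a$ represents neither that node nor any later node on the path. Hence no edge is charged twice. ∎

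For $j=1$ we need a second bound, which is stronger when $u_w\ge3$ is odd. Define

$$\gamma(1)=0,\qquad\gamma(2)=1,\qquad\gamma(u)=u\quad(u\ge3).$$

For a simple graph $F$, let $\tau(F)$ be the size of a minimum vertex cover, and let $\mathrm{rk}(F)$ be the largest number of edges of a forest in $F$. Define the potential

$$\Phi(F)=\begin{cases}\min\{2\tau(F),\mathrm{rk}(F)\}&\text{if }F\text{ is bipartite},\\ 2\tau(F)&\text{otherwise.}\end{cases}$$

**Lemma 2.**

*(a) If $F_1,\dots,F_m$ are vertex-disjoint subgraphs of $F$, then $\sum_i\Phi(F_i)\le\Phi(F)$.*

*(b) If $F$ and $F'$ have the same $u\ge1$ vertices and $F\cup F'$ is complete, then*

$$\Phi(F)+\Phi(F')\ge\gamma(u)+\Phi(F\cap F').$$

*Proof.* Part (a) holds for $\tau$ and for $\mathrm{rk}$, and subgraphs of bipartite graphs are bipartite. So it holds for $\Phi$.

For (b), part (a) gives $\Phi(F\cap F')\le\min\{\Phi(F),\Phi(F')\}$. We may therefore assume that

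$$\Phi(F)<\gamma(u)\quad\text{and}\quad\Phi(F')<\gamma(u).\tag{2}$$

Call a graph *thin* if it is bipartite and has $\Phi=\mathrm{rk}$. A graph that is not thin has $\Phi=2\tau$.

**Case 1: $u\le3$.** A triangle has $\Phi=4$, so (2) excludes it. Every other graph on at most three vertices is a forest whose potential equals its number of edges. The edge counts of $F$ and $F'$ sum to $\binom u2$ plus the edge count of $F\cap F'$, and $\binom u2=\gamma(u)$.

**Case 2: $u\ge4$ and both graphs are thin.** Take proper 2-colorings $\chi$ of $F$ and $\chi'$ of $F'$. Any two vertices differ in at least one coloring. Thus $u=4$, and each pair of colors occurs once.

Vertices with equal $\chi'$ are adjacent in $F$, and vertices with equal $\chi$ are adjacent in $F'$. So each graph contains a perfect matching. If $F\cap F'$ has no edge, then $\Phi(F)+\Phi(F')\ge4=\gamma(4)$, as required.

Otherwise $F\cap F'$ consists of one or both of the two edges whose ends differ in both colorings. Such an edge makes both $F$ and $F'$ connected. Then $\Phi(F)+\Phi(F')=6$, while $\Phi(F\cap F')\le2$.

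**Case 3: $u\ge4$ and exactly one graph, say $F$, is thin.** An independent set of $F'$ is a clique of the bipartite graph $F$, so it has at most two vertices. Hence $\Phi(F')=2\tau(F')\ge2(u-2)\ge u$, contradicting (2).

**Case 4: $u\ge4$ and neither graph is thin.** By (2), maximum independent sets $X$ of $F$ and $X'$ of $F'$ each have more than $u/2$ vertices. They share at most one vertex, because $F\cup F'$ is complete. So both have size $(u+1)/2$, they share exactly one vertex $z$, and together they contain all vertices.

Both sets are independent in $F\cap F'$. That graph is therefore bipartite with $z$ isolated, which gives $\Phi(F\cap F')\le u-2$. Finally, $\Phi(F)+\Phi(F')=2(u-1)=\gamma(u)+(u-2)$. ∎

**Lemma 3.** *If $T$ is $1$-blocking, then $2|T|\ge\sum_w\gamma(u_w)$.*

*Proof.* For each source or aggregation node $x$, define a graph $F_x$ on $R(x)$. Two targets $r,s$ are *nonadjacent* exactly when some $a\in\mathrm{cover}(x)$ has both $(a,r)$ and $(a,s)$ in $\mathcal E\setminus T$.

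For a source $a$, the targets $r$ with $(a,r)\in T$ form a vertex cover of $F_a$. Summing over the sources gives $\sum_a\Phi(F_a)\le2|T|$.

Let $w$ have inputs $x$ and $y$. The induced subgraphs $F_x[R(w)]$ and $F_y[R(w)]$ intersect in $F_w$. Their union is complete, since two targets that are nonadjacent in both would share two distinct sources in $\mathcal E\setminus T$. Lemma 2(b) gives

$$\gamma(u_w)+\Phi(F_w)\le\Phi(F_x[R(w)])+\Phi(F_y[R(w)]).$$

Sum this over $w$. The nodes $w$ with a given input $x$ have disjoint sets $R(w)$. By Lemma 2(a), the right-hand terms belonging to $x$ total at most $\Phi(F_x)$. Therefore

$$\sum_w\gamma(u_w)+\sum_w\Phi(F_w)\le\sum_a\Phi(F_a)+\sum_w\Phi(F_w),$$

and the lemma follows. ∎

### A.2 Runs That Leave No Redundant Pair

Let $c_t\ge2$ be the redundancy of the pair merged in iteration $t$. Later iterations do not change which targets the new node reaches. By (1), the search saves $S=\sum_t(c_t-1)$.

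Iteration $t$ removes at most $2c_t$ edges of $\mathcal E$. It does not increase the redundancy of any old pair, and pairs containing the new node have redundancy at most $c_t$. Hence $c_1\ge c_2\ge\cdots$.

Suppose every pair has redundancy at most one when the run ends. For $j\ge1$, let $T_j$ be the set of edges of $\mathcal E$ removed in the iterations with $c_t>j$. After those iterations every redundancy is at most $j$, so $T_j$ is $j$-blocking. Moreover,

$$\sum_{j\ge1}\frac{|T_j|}{2j(j+1)}\le\sum_tc_t\sum_{j=1}^{c_t-1}\frac1{j(j+1)}=\sum_t(c_t-1)=S.$$

Multiply by 36, and split the first term as $9|T_1|=5|T_1|+4|T_1|$. Apply Lemma 3 to $4|T_1|$ and Lemma 1 to all other terms. This gives $36S\ge\sum_wb(u_w)$, where

$$b(u)=5\lfloor u/2\rfloor+2\gamma(u)+\sum_{j=2}^{u-1}\frac{18}{j(j+1)}\left\lceil\frac{u-j}2\right\rceil.$$

We have $b(1)=0$, $b(2)=7$, $b(3)=14$ and $b(4)=22.5$. For $u\ge3$,

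$$b(u+2)-b(u)=9+\sum_{j=2}^{u+1}\frac{18}{j(j+1)}=18-\frac{18}{u+2}>14.$$

By induction, $b(u)\ge7(u-1)$ for all $u\ge1$. Thus $36S\ge7\,\mathrm{OPT}$.

### A.3 Runs That Use the Full Capacity

The remaining runs perform exactly $k$ merges. Put $C_t=c_1+\dots+c_t$ and $C_0=0$.

**Lemma 4.** *Let $d,Z>0$. If $Z\le dC_t+kc_{t+1}$ for all $0\le t<k$, then $C_t\ge(1-e^{-dt/k})Z/d$ for all $0\le t\le k$.*

*Proof.* The sequence $\Delta_t=Z-dC_t$ is decreasing and satisfies $\Delta_{t+1}\le(1-d/k)\Delta_t$. Hence $\Delta_{t+1}^+\le e^{-d/k}\Delta_t^+$, and the claim follows by induction. ∎

For $t<k$, the edges of $\mathcal E$ removed in the first $t$ iterations form a $c_{t+1}$-blocking set of size at most $2C_t$. Lemma 1 gives $\sum_w(u_w-c_{t+1})\le4C_t$. Since there are at most $k$ nodes $w$,

$$\mathrm{OPT}\le4C_t+k(c_{t+1}-1).$$

If $k\le4$, taking $t=0$ gives $\mathrm{OPT}\le4S$. If $k\ge5$, apply Lemma 4 with $d=4$, $Z=\mathrm{OPT}+k$ and $t=\lceil k/2\rceil$. Every later iteration has redundancy at least two, so

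$$S\ge C_t+2(k-t)-k\ge\frac{1-e^{-2}}4(\mathrm{OPT}+k)-1\ge\frac{\mathrm{OPT}+k}5-1\ge\frac{\mathrm{OPT}}5.$$

Since $1/5>7/36$, this completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

**Construction.** Let $(p,q)$ be $(3,2)$ or $(4,3)$. Define an auxiliary bipartite graph $H$ with left vertices $(i,x)\in[2q]\times\mathbb Z_{11}$ and right vertices $(j,y)\in[2p]\times\mathbb Z_{11}$. Join them when $y=x+ij$.

There are $22q$ left vertices of degree $2p$, and $22p$ right vertices of degree $2q$. The number of edges is $h=44pq$. A 4-cycle would give $(i-i')(j-j')\equiv0\pmod{11}$ with $i\ne i'$ and $j\ne j'$, so $H$ has none.

For each left vertex, create a *left block* consisting of two sources joined completely to $p$ targets. For each right vertex, create a *right block* consisting of two sources joined completely to $q$ targets. Match the edges of each block bijectively with the edges of $H$ at its vertex.

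Each edge $f$ of $H$ now has an edge $(b_f,r_f)$ in a left block and an edge $(a_f,s_f)$ in a right block. Add a new source $z_f$ and a new target $o_f$. Add edges so that $r_f$ and $s_f$ both receive $a_f,b_f,z_f$, and $o_f$ receives $a_f,b_f$. Set $k=2h$.

**A good HAG.** For each $f$, aggregate $a_f$ and $b_f$ once for the targets $r_f,s_f,o_f$. Aggregate the result with $z_f$ once for $r_f,s_f$. The two triples $\{a_f,b_f,z_f\}$ that enter any block target are disjoint, so this is a valid HAG. It shows that $\mathrm{OPT}\ge3h$.

**Redundant pairs.** We list the ways in which two targets can share at least two sources.

- Two targets in one block share exactly the two sources of that block, because $H$ is simple.
- Two targets in different blocks on the same side share at most one source, because $H$ is simple and has no 4-cycle.
- A left target $r$ and a right target $s$ share a source only if their blocks are joined by an edge $f$. They then share $a_f$ if $r=r_f$, share $b_f$ if $s=s_f$, and share $z_f$ if both hold. They share nothing else.
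- The only other targets that receive both sources of $o_f$ are $r_f$ and $s_f$.

So the source pair of a left block has redundancy $p$, and that of a right block has redundancy $q$. Each $\{a_f,b_f\}$ has redundancy 3. Each $\{a_f,z_f\}$ and $\{b_f,z_f\}$ has redundancy 2. Every other pair has redundancy at most one.

**The greedy run.** Since $p\ge3$, the search may first merge the source pairs of all left blocks. Two targets in such a block then share only the new node, so no redundant pair is created. These merges remove every edge $(b_f,r_f)$. All pairs other than those of the right blocks now have redundancy at most $2\le q$.

The search may therefore merge the pairs of all right blocks next, which removes every edge $(a_f,s_f)$. Within $\{a_f,b_f,z_f\}$, the targets $r_f,s_f,o_f$ retain $\{a_f,z_f\}$, $\{b_f,z_f\}$ and $\{a_f,b_f\}$, respectively. No redundant pair remains, and the search stops with savings

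$$22q(p-1)+22p(q-1).$$

For $(p,q)=(3,2)$, the savings are 154 and $3h=792$. Theorem 1 then forces $\mathrm{OPT}=792$.

For $(p,q)=(4,3)$, the block pairs of each phase have strictly larger redundancy than all other pairs. Every run therefore has the form above and saves 374. Here $3h=1584$, and $374/1584=17/72$. ∎

## C Proof of Theorem 3

Divide all savings by $d-1$. The greedy run then saves $S=\sum_t(c_t-1)$, and an optimal single-layer $d$-HAG saves $S^*=\sum_w(u_w-1)$.

A *use* is a pair $(w,r)$ with $r\in R(w)$ in the optimal HAG. It occupies the $d$ edges from $\mathrm{cover}(w)$ to $r$, and distinct uses occupy disjoint edges. The first $t$ iterations remove $dC_t$ edges, so they destroy at most $dC_t$ uses. If every redundancy is then at most $j$, where $j\ge1$, each $w$ has at most $j$ intact uses. Hence

$$S^*\le dC_t+k(j-1).\tag{3}$$

If the run stops before making $k$ merges, take $j=1$ at its end. Since $c_t\le2(c_t-1)$, we get $S^*\le2dS$.

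Otherwise $S\ge k$, so we may assume $k\le S^*/(2d)$. Apply Lemma 4 to (3) with $j=c_{t+1}$. Since $e^d\ge2d+1$ for $d\ge2$,

$$S\ge\frac{1-e^{-d}}d(S^*+k)-k\ge\frac{2S^*-(2d-1)k}{2d+1}\ge\frac{S^*}{2d}.$$

For tightness, join $d$ sources completely to two targets. For each of these $2d$ edges $(a,r)$, add $d-1$ new sources joined to $r$. Also add a new target that receives these new sources and $a$. Set $k=2d$.

Aggregating the neighborhoods of the new targets gives $S^*\ge2d$. No set of $d$ sources has redundancy above two, so the search may begin with the original $d$ sources. Afterwards no two targets share $d$ sources, and $S=1$. ∎

## D Proof of Theorem 4

A *Label Cover* instance is a biregular bipartite graph with sides $L$ and $U$, together with a map $\pi_f:\Sigma\to\Sigma'$ for each edge $f$. A labeling $\sigma$ assigns labels in $\Sigma$ to $L$ and labels in $\Sigma'$ to $U$. It satisfies $f=(v,y)$ if $\pi_f(\sigma(v))=\sigma(y)$. We use the following consequence of the PCP and parallel repetition theorems [11, 12]; see [9] for the regular form.

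> For every $\delta>0$ there are constant-size alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a $\delta$ fraction of them.

### D.1 The Reduction

Fix $0<\varepsilon<1$. Choose integers $K\ge3/\varepsilon$ and $M\ge K/\varepsilon$, and put $\delta=\varepsilon/(KM)^2$. Let $n=|L|$, and identify $L$ with a subset of the group $A=\mathbb Z_{Mn}$.

Let $I=[K]\times\Sigma$ be a set of *directions*, and put $D=|I|$. The cube $\{0,1\}^I$ has $N=2^D$ vertices. The sources of our GNN-graph are all pairs $(z,g)$ with $z\in\{0,1\}^I$ and $g\in A^I$. We describe the targets by a random experiment.

1. Choose $y\in U$ uniformly. Choose $K$ independent uniform edges $(v_i,y)$ at $y$, with maps $\pi_i$. The *class* of direction $(i,\alpha)$ is $\pi_i(\alpha)$. For $\beta\in\Sigma'$, a *$\beta$-face* is a subcube obtained by fixing all coordinates not of class $\beta$.
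2. For every $\beta$, give each $\beta$-face an independent uniform *owner* in $[K]$. A cube edge in direction $(i,\alpha)$ is *active* if the $\pi_i(\alpha)$-face containing it has owner $i$.
3. Independently for each cube edge $zz'$, in direction $t=(i,\alpha)$, choose two *values* $g_z(t),g_{z'}(t)\in A$. They are uniform subject to $g_z(t)+g_{z'}(t)=v_i$ if the edge is active. Otherwise they are independent and uniform.

The target receives the $N$ sources $(z,g_z)$. We repeatedly use the following property.

**(U)** Given steps 1 and 2, any collection of values that does not contain both values of an active edge is independent and uniform.

The experiment can be driven by one uniform seed. The seed lists $y$, the $K$ edges, an element of $[K]$ for every pair $(\beta,z)$, and two elements of $A$ for every cube edge. Unneeded entries are ignored. Create one target for each seed. The number $m$ of targets is polynomial, and $m\ge|A|^{2D}$. Put

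$$p=\frac MK|A|^{-2D},\qquad k=\frac N{2p}=Kn\,\frac N2\,|A|^{2D-1}.$$

This is a deterministic polynomial-time reduction, and $k\le\varepsilon mN/2$.

### D.2 Completeness

Suppose $\sigma$ satisfies all edges. For every $i\in[K]$ and $v\in L$, put $t=(i,\sigma(v))$. Create an aggregation node for each pair $\{(z,g),(z',g')\}$ in which $zz'$ is a cube edge in direction $t$ and $g(t)+g'(t)=v$. This makes exactly $k$ nodes.

Consider any target. All directions $(i,\sigma(v_i))$ have the same class $\beta=\sigma(y)$. In a $\beta$-face with owner $i$, the edges in direction $(i,\sigma(v_i))$ are active and form a perfect matching of the face. So the target can use $N/2$ disjoint aggregation nodes. This single-layer HAG saves at least

$$mN/2-k\ge(1-\varepsilon)\,mN/2.\tag{4}$$

### D.3 Soundness

Suppose no labeling satisfies more than a $\delta$ fraction of the edges. Fix any binary HAG with at most $k$ aggregation nodes. Call a pair of sources *selected* if it is the cover of an aggregation node. For a uniformly random target, let $X$ be the graph on the cube formed by the active edges whose two sources are a selected pair. Let $\nu(X)$ be its maximum matching size, and let $d_z$ be the degree of $z$ in $X$.

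**Reduction to a matching.** A fixed pair of sources appears on an active edge with probability at most $\frac1n\cdot\frac1K\cdot|A|^{-(2D-1)}=p$. Therefore

$$\sum_z\mathbb E\,d_z\le2kp=N.\tag{5}$$

By (U), a fixed pair appears in the target in any other way with probability at most $|A|^{-2D}\le\varepsilon p$. Three cube vertices span at most two edges, so a fixed triple of sources appears with probability at most $|A|^{-(3D-2)}\le\varepsilon p$.

Thus the expected number of aggregation nodes that reach the target, but whose cover is not an edge of $X$, is at most $\varepsilon kp$. The other nodes reaching the target form a matching in $X$, by uniqueness of paths. By (1),

$$\mathrm{save}(\widehat{\mathcal G})\le m\big(\mathbb E\,\nu(X)+\varepsilon N/2\big).\tag{6}$$

Let $\ell_z$ be the number of neighbors of $z$ in $X$ that have degree one. A matching covers at most one of them, so

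$$2\nu(X)\le\sum_z\big(\mathbf 1[d_z\ge1]-(\ell_z-1)^+\big).$$

Put $\theta=1-e^{-1/e}$, and note that $0<\theta<1/e$. For integers $j\ge0$ define

$$\varphi(j)=\mathbf 1[j\ge1]-\theta\,\mathbf 1[j=1]-j/e,\qquad\psi(j)=\mathbf 1[j\ge1]-(1-\theta)j.$$

We have $\psi(j)=\theta j-(j-1)^+$ and $\sum_z\ell_z=\sum_z\mathbf 1[d_z=1]$. Hence

$$2\nu(X)\le\sum_z\big(\varphi(d_z)+\psi(\ell_z)+d_z/e\big).\tag{7}$$

Both $\varphi$ and $\psi$ are nonincreasing on the positive integers, and $\varphi(d_z)+\psi(\ell_z)\le1$ always.

**Lemma 5.** *Every cube vertex $z$ satisfies*

$$\mathbb E[\varphi(d_z)+\psi(\ell_z)]\le1+\theta-3/e+2\varepsilon+\varepsilon\,\mathbb E\,d_z.$$

*Proof.* Write $z^t$ for the neighbor of $z$ in direction $t$. Let $\xi$ consist of all values $g_z(t)$ and all values $g_{z^t}(t')$ with $t'\ne t$. It contains at most one value from each cube edge. By (U), it is independent of steps 1 and 2.

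**Lists of labels.** For $i\in[K]$ and $v\in L$, define $\Lambda_i(v)\subseteq\Sigma$ as follows. For $t=(i,\alpha)$, complete the source at $z^t$ by giving its coordinate $t$ the value $v-g_z(t)$. Put $\alpha$ in $\Lambda_i(v)$ if this source and $(z,g_z)$ form a selected pair. These lists depend only on $\xi$.

The edge $zz^{(i,\alpha)}$ lies in $X$ exactly when it is active and $\alpha\in\Lambda_i(v_i)$. Hence $\sum_i\mathbb E|\Lambda_i(v_i)|=K\,\mathbb E\,d_z$. By Markov's inequality, the probability that some $\Lambda_i(v_i)$ has more than $M$ elements is at most $\varepsilon\,\mathbb E\,d_z$.

Fix $\xi$ and $i\ne j$. Let $\eta$ be the probability that $\Lambda_i(v_i)$ and $\Lambda_j(v_j)$ both have size at most $M$ and that their images under $\pi_i$ and $\pi_j$ intersect. Label each $v\in L$ by a random element of $\Lambda_i(v)$. Independently, label each $y\in U$ by choosing a random edge $(v',y)$ and projecting a random element of $\Lambda_j(v')$ along it. Use arbitrary labels for empty lists. In expectation this labeling satisfies at least an $\eta/M^2$ fraction of the edges, so $\eta\le M^2\delta$.

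Call the outcome of step 1 and $\xi$ *good* if the $K$ sets $\pi_i(\Lambda_i(v_i))$ are pairwise disjoint. A union bound gives

$$\Pr[\text{not good}]\le\varepsilon\,\mathbb E\,d_z+K^2M^2\delta=\varepsilon\,\mathbb E\,d_z+\varepsilon.\tag{8}$$

**Independence.** The *data* of a face are its owner and the values on its edges. Given step 1, the data of distinct faces are independent. Condition on a good outcome and on the data of every face not containing $z$.

Let $Q_\beta$ be the $\beta$-face containing $z$. Each entry of $\xi$ belongs to the data of a single face, so the data of the faces $Q_\beta$ remain independent. By (U), their owners remain uniform.

Let $d^\beta$ and $\ell^\beta$ be the contributions to $d_z$ and $\ell_z$ from the neighbors $z^t$ with $t$ of class $\beta$. We claim that they depend only on the data of $Q_\beta$. The source at $z$ is fixed, and every other vertex lies in at most one face containing $z$. So the data of $Q_\beta$ determine the sources at all its vertices and the activity of all its edges. Now consider an edge at $z^t$ that leaves $Q_\beta$. It belongs to a face not containing $z$, so its activity is fixed. Its other end differs from $z$ in two classes, so that end lies in no face containing $z$, and its source is fixed. This proves the claim.

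By goodness, at most one owner of $Q_\beta$ gives $d^\beta\ge1$. Also $\ell^\beta\le d^\beta$. Therefore each of

$$d'=\sum_\beta\mathbf 1[d^\beta\ge1],\qquad\ell'=\sum_\beta\mathbf 1[\ell^\beta\ge1]$$

is a sum of independent Bernoulli variables with means at most $1/K$. We have $d'\le d_z$, and $d'=0$ only if $d_z=0$. The same holds for $\ell'$ and $\ell_z$. Thus $\varphi(d_z)\le\varphi(d')$ and $\psi(\ell_z)\le\psi(\ell')$.

**Poisson estimates.** Let $Y$ be any such Bernoulli sum, with mean $s$. The inequality $1-q\ge e^{-q/(1-q)}$ gives

$$\Pr[Y=0]\ge e^{-sK/(K-1)}\ge e^{-s}\Big(1-\frac s{K-1}\Big).$$

Also $\Pr[Y=1]\ge s\Pr[Y=0]$. Both $se^{-s}$ and $s^2e^{-s}$ are below $2/3\le(K-1)/K$. Hence

$$\Pr[Y=0]\ge e^{-s}-1/K,\qquad\Pr[Y=1]\ge se^{-s}-1/K.$$

It follows that

$$\mathbb E\,\varphi(Y)\le1-e^{-s}-\theta se^{-s}-\frac se+\frac2K\le1-\frac{2+\theta}e+\frac2K,$$

$$\mathbb E\,\psi(Y)\le1-e^{-s}-(1-\theta)s+\frac1K\le\theta-\frac{1-\theta}e+\frac1K.$$

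Here both middle expressions are concave for $s\ge0$, the first because $\theta<1/2$. Their derivatives vanish at $s=1$ and $s=1/e$, respectively.

On a good outcome, the conditional expectation of $\varphi(d_z)+\psi(\ell_z)$ is therefore at most $1+\theta-3/e+\varepsilon$, which is positive. On every other outcome it is at most 1. Together with (8), this proves the lemma. ∎

Combining (5), (7) and Lemma 5 gives

$$2\,\mathbb E\,\nu(X)\le(1+\theta-2/e+3\varepsilon)N=(\rho+3\varepsilon)N.$$

By (6), every binary HAG of capacity $k$ saves at most $(\rho+4\varepsilon)\,mN/2$.

Choose $\varepsilon$ so that $\rho+4\varepsilon<\rho'(1-\varepsilon)$. By (4), a $\rho'$-approximation would then distinguish the two Label Cover cases. The HAG in (4) is single-layer, so the same conclusion holds for the single-layer problem. ∎
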